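\documentclass[11pt]{article}

\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{problem}[lemma]{Problem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{claim}[lemma]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\jb}{\bar{\jmath}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Asymptotic Limits on Improving\\ Permutation-Invariant $K$-Norm Noise}
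\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The natural unit ball for the $K$-norm mechanism is the convex hull of the statistic's sensitivity space. This choice has the least volume, and Joseph and Yu made it practical for sum, count, and vote. It need not have the least mean squared error, however, and packing arguments do not say precisely how much is lost.

We find the worst-case loss for sums of $d$-dimensional records from a permutation-invariant domain. Our results concern pure differential privacy and worst-case error over databases of unbounded size. They hold as $d\to\infty$ when $\eps$ is small relative to the domain's effective sparsity; $\eps=o(1)$ always suffices, and $\eps=o(d)$ suffices for vote. On every such domain, no mechanism reduces the mean squared error of coordinate differences below $108/125-o(1)$ times that of the $K$-norm mechanism. The constant is sharp, and vote attains it. The same constant is sharp for total squared error over the class of domains that are also sign-invariant, which includes sum. For count and vote the total error ratio is at least $54/125-o(1)$, and for vote a linear-time mechanism attains this. The main ingredient extends the Hodges--Lehmann $108/125$ inequality from uniform scores to all symmetric log-concave scores.
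\end{abstract}

\section{Introduction}

The $K$-norm mechanism of Hardt and Talwar~\cite{HT10} makes a statistic $\eps$-differentially private (DP) by adding noise with density proportional to $\exp(-\eps\|z\|_K)$. Any norm ball $K$ that contains the sensitivity space will do. The smallest one is the convex hull of that space, and we call the resulting mechanism \emph{induced}. Awan and Slavkovi\'c~\cite{AS21} proved that it is the best $K$-norm mechanism in containment, volume, entropy, and conditional variance. Joseph and Yu~\cite{JY24} sampled it in time $\tilde O(d^2)$ for three common statistics, and their simulations show that it can have much smaller squared error than $\ell_p$ noise.

These results leave open how much further the squared error can fall. Optimality in volume does not imply optimality in squared error, and a competing mechanism may be biased or may adapt its noise to the data. Packing arguments~\cite{HT10} cover all competitors, but they lose constant factors. Since the gains reported in~\cite{JY24} are themselves constant factors, assessing them calls for lower bounds with the correct leading constant.

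\subsection{Contributions}

A \emph{domain} is a bounded set $\calX\subset\R^d$ that spans $\R^d$ and is invariant under permutations of the coordinates. A database $X$ is a finite multiset of records from $\calX$, and the statistic is $T(X)=\sum_{x\in X}x$. The three problems of~\cite{JY24} have this form.

\begin{problem}[Sum]
Records lie in $[-1,1]^d$ and have at most $k$ nonzero entries. This domain is \emph{sign-invariant}: negating any coordinate preserves it.
\end{problem}

\begin{problem}[Count]
Records lie in $[0,1]^d$ and have at most $k$ nonzero entries. This domain is \emph{down-closed}: it lies in $\R^d_{\ge0}$, and $0\le y\le x\in\calX$ implies $y\in\calX$.
\end{problem}

\begin{problem}[Vote]
Records are the permutations of $(0,1,\ldots,d-1)$, so $T$ is the Borda count.
\end{problem}

Let $\one=(1,\ldots,1)$, and let $\Pi$ be the orthogonal projection onto $H=\one^\perp$. The \emph{total error} and \emph{centered error} of a mechanism $\calM$ are
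\[
\sup_X\E\|\calM(X)-T(X)\|_2^2\qquad\text{and}\qquad\sup_X\E\|\Pi(\calM(X)-T(X))\|_2^2,
\]
where $X$ ranges over databases of all sizes. Since $\|\Pi z\|_2^2=\frac1d\sum_{i<j}(z_i-z_j)^2$, centered error measures the margins between coordinates. We write $\opt$ and $\opt^\circ$ for the infima of the two errors over all $\eps$-DP mechanisms, and $\ind$ and $\ind^\circ$ for the errors of the induced mechanism. Finally, let $\Delta_p=\sup_{x\in\calX}\|\Pi x\|_p$. The \emph{effective sparsity} of $\calX$ is $\kappa=(\Delta_1/\Delta_2)^2$. It is always at least $1$, is $\Omega(k)$ for Sum and Count, and is $\Theta(d)$ for Vote.

Our main result limits the improvement available on any domain.

\begin{theorem}\label{thm:lower}
Take any sequence of domains and privacy parameters with $d\to\infty$ and $\eps/\kappa\to0$.
\begin{enumerate}
\item $\opt^\circ\ge\left(\frac{108}{125}-o(1)\right)\ind^\circ$.
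\item If the domains are sign-invariant, then $\opt\ge\left(\frac{108}{125}-o(1)\right)\ind$.
\item If the domains are down-closed, then $\opt\ge\left(\frac{54}{125}-o(1)\right)\ind$.
\end{enumerate}
\end{theorem}

Thus in this regime at most $13.6\%$ of the centered error can be removed. Our second result shows that the first two constants are exact, and that Vote is a worst case for the first.

\begin{theorem}\label{thm:sharp}
Let $d\to\infty$ and $\eps=o(d)$.
\begin{enumerate}
\item For Vote,
\[
\opt\sim\opt^\circ\sim\frac{9d^5}{125\eps^2},\qquad\ind^\circ\sim\frac{d^5}{12\eps^2},\qquad\ind\sim\frac{d^5}{6\eps^2}.
\]
Hence $\opt^\circ/\ind^\circ\to108/125$ and $\opt/\ind\to54/125$. The optimum is attained asymptotically by additive noise that can be sampled in time $O(d)$.
\item There are sign-invariant domains with $\kappa=\Theta(d)$ and $\opt/\ind\to108/125$.
\item For Count with $k=d$, $\opt/\ind\le1/2+o(1)$.
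\end{enumerate}
\end{theorem}

We do not determine the best constant in part 3 of Theorem~\ref{thm:lower}; it lies in $[0.432,0.5]$. Some bound on $\eps$ is necessary. For $\calX=\{\pm e_i\}$ and $\eps=2$, two-sided geometric noise has $1/\sinh^2(1)<0.73$ times the error of the induced (Laplace) noise. We make no claim about mechanisms that need only be accurate up to a given database size, which can do better~\cite{NTZ13}.

\subsection{Related Work}

The closest lower bound is that of Hardt and Talwar~\cite{HT10}. For nearly isotropic $K$, they showed that the induced mechanism is within a constant factor of optimal under the hyperplane conjecture, which Klartag and Lehec~\cite{KL25} have since proved. For other bodies the induced mechanism can be poor, and~\cite{HT10,BDKT12} give replacements within polylogarithmic factors of optimal. Packing also yields lower bounds of the right order for private rank aggregation~\cite{AGKM22}. None of these results identifies a leading constant.

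Exact optimality is known in other settings. Kulesza, Suresh, and Wang~\cite{KSW25} find the optimal additive noise when sensitivity and error are measured in the same norm, whereas here the two norms differ. Wei, Bienstock, and Polychroniadou~\cite{WBP26} study the asymptotic optimality of Gaussian noise among additive mechanisms under approximate DP. Lebeda~\cite{L24} extends the Gaussian results of~\cite{JY24} to dense counts. We consider only pure DP.

The number $108/125$ comes from rank statistics. Hodges and Lehmann~\cite{HL56} proved that it is the least efficiency of the Wilcoxon test relative to the $t$-test, attained at the parabolic (Epanechnikov) density. Chernoff and Savage~\cite{CS58} proved the bound $1$ for Gaussian scores. We need a bound for all symmetric log-concave scores, which to our knowledge is new.

Several of our tools are borrowed. The reduction to additive noise is a Hunt--Stein averaging argument. Integrating a score by parts underlies the Cram\'er--Rao bound and, in privacy, the score attack~\cite{CWZ23}. Our use of Cauchy--Schwarz on quantile densities is in the spirit of Gastwirth and Wolff~\cite{GW68}. The first step of our one-dimensional inequality is the localization method of Fradelizi and Gu\'edon~\cite{FG06}, in the form that Madiman, Nayar, and Tkocz~\cite{MNT18} used for entropy. Our Vote noise combines an ordered weighted norm, as in~\cite{BBSSC15}, with exponential spacings, as in~\cite{R53}.

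\section{Preliminaries}

As in~\cite{JY24}, we work in the add-remove model. Running times count real arithmetic operations, elementary function evaluations, and scalar random draws. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over domains and noise distributions. Proofs for this section appear in Section~\ref{sec:proofs_prelims}.

\begin{definition}[\cite{DMNS06}]
A mechanism $\calM$ is \emph{$\eps$-DP} if $\Pr[\calM(X)\in A]\le e^\eps\Pr[\calM(X')\in A]$ for every measurable $A$ whenever $X'$ is obtained from $X$ by adding or removing one record.
\end{definition}

\subsection{$K$-Norm Mechanism}

Let $K$ be the closed convex hull of $\calX\cup-\calX$. Throughout, $Z$ has density proportional to $\exp(-\|z\|_K)$, and the induced mechanism outputs $T(X)+Z/\eps$.

\begin{lemma}[\cite{HT10}]\label{lem:knorm}
If a norm is at most $1$ on $\calX$, then adding noise with density proportional to $\exp(-\eps\|z\|)$ to $T$ is $\eps$-DP. Moreover, $Z$ has the law of $rW$, where $r\sim\mathsf{Gamma}(d+1,1)$ and $W$ is independent of $r$ and uniform on $K$.
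\end{lemma}

In particular, $\E\|Z\|_K=d$ and $\E ZZ^T=(d+1)(d+2)\,\E WW^T$.

\subsection{Admissible Noise}

We first replace an arbitrary mechanism by additive noise with a Lipschitz log-density.

\begin{definition}
A random vector $Y\in H$ is \emph{admissible} if it has a positive even density $\varphi$ on $H$ such that $|\log\varphi(z+s\Pi x)-\log\varphi(z)|\le|s|$ for all $z\in H$, $s\in\R$, and $x\in\calX$. Its \emph{score} is $\xi=-\nabla\log\varphi$, with the gradient taken in $H$.
\end{definition}

Since $\Pi\calX$ spans $H$, the function $\log\varphi$ is Lipschitz. The score therefore exists almost everywhere, is bounded, and satisfies $|\ip{\xi}{x}|\le1$ for $x\in\calX$. Integrating the density of $Z$ along $\one$ shows that $\Pi Z$ is admissible.

\begin{lemma}\label{lem:reduction}
Suppose an $\eps$-DP mechanism has centered error $E<\infty$. For every $\theta>0$ there is an admissible $Y$ with
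$\E\|Y\|_2^2\le(1+\theta)^2\left(\eps^2E+\frac{\eps d\Delta_2^2}{2\theta}\right)$.
\end{lemma}

\subsection{Geometry}

For $z\in\R^d$, let $z^\downarrow=(z_{(1)},\ldots,z_{(d)})$ be its decreasing rearrangement. Its \emph{gaps} are $g_j(z)=z_{(j)}-z_{(j+1)}$ for $1\le j<d$. Put $\jb=\min(j,d-j)$ and $v_j=\Pi(e_1+\cdots+e_j)$. Then
\begin{equation}\label{eq:basis}
\Pi z^\downarrow=\sum_{j=1}^{d-1}g_j(z)v_j,\qquad\|v_j\|_1\le2\jb,\qquad\|v_j\|_2^2\le\jb .
\end{equation}
For a sequence $w_0,\ldots,w_d$ with $w_0=w_d=0$, define
\begin{equation}\label{eq:abel}
\|z\|_w=\sum_{j=1}^{d-1}w_jg_j(z)=\sum_{j=1}^d(w_j-w_{j-1})z_{(j)}.
\end{equation}
If $w$ is concave, this equals $\max_\pi\sum_j(w_j-w_{j-1})z_{\pi(j)}$ over permutations $\pi$. If also $w_j=w_{d-j}$, it is a seminorm. We describe such sequences by functions on $[0,1]$.

\begin{definition}
A \emph{shape} is a concave nondecreasing function $I\colon[0,1]\to[0,\infty)$ with $I(1)>0$. For $t\in[0,1]$, let $\zeta=\zeta(t)\in[0,1]$ solve $1-t=(3\zeta-\zeta^3)/2$, and put $\rho(t)=\frac54(1-\zeta^2)$. For a shape $I$, define
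\[
L(I)=\int_0^1\frac{\rho(t)}{\sqrt{I(t)}}\,dt,\qquad N(I)=3\int_0^1\left(\int_t^1\frac{ds}{I(s)}\right)^2dt .
\]
\end{definition}

The function $\zeta$ is the upper quantile function of the absolute value of a variable with density $\frac34(1-x^2)_+$. Direct calculation gives
\begin{equation}\label{eq:rho}
t=(1-\zeta)^2\left(1+\tfrac\zeta2\right),\quad\frac{dt}{d\zeta}=-\tfrac65\rho,\quad(\rho^2)'=\tfrac{25}6\zeta,\quad\int_0^1\rho\,dt=1,\quad\int_0^1\zeta^2dt=\tfrac15 .
\end{equation}
It follows that $\rho^2$ and $\rho$ are shapes, that $\rho(t)\le\frac52\sqrt t$, and that $N(\rho)=3\cdot(\frac65)^2\cdot\frac15=\frac{108}{125}$. The function $\omega(u)=\rho(2\min(u,1-u))^2$ is concave on $[0,1]$, vanishes at both ends, and satisfies
\begin{equation}\label{eq:omega}
\int_0^1\omega'(u)^2du=\left(\tfrac{25}3\right)^2\cdot\tfrac15=\tfrac{125}9 .
\end{equation}

\begin{lemma}\label{lem:template}
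Let $I$ be a shape, $\mu>0$, and $c_j=\mu I(2\jb/d)$. The vector $q=\sum_{j=1}^{d-1}v_j/c_j$ satisfies
\[
\|q\|_\infty=O\left(\frac{d\log d}{\mu I(1)}\right)\qquad\text{and}\qquad\|q\|_2^2\le(1+o(1))\frac{d^3N(I)}{12\mu^2}.
\]
\end{lemma}

\section{Lower Bound}\label{sec:lower}

This section proves part 1 of Theorem~\ref{thm:lower}. We attach a shape $I$ to the induced noise, bound its error from above using $N(I)$, and bound the error of every competitor from below using $L(I)$. A one-dimensional inequality then compares the two. Omitted proofs appear in Sections~\ref{sec:proofs_lower} and~\ref{sec:proofs_ineq}.

\subsection{Gaps of Private Noise}

\begin{definition}
Let $Y$ be admissible, and let $S_j(z)$ be the sum of the $j$ largest coordinates of $\xi(z)$. The \emph{profile} of $Y$ is the sequence $c_j=\E S_j(Y)$, $0\le j\le d$.
\end{definition}

\begin{lemma}\label{lem:profile}
A profile has $c_0=c_d=0$ and the form $c_j=\mu I(2\jb/d)$, where $I$ is a shape with $I(1)=1$ and $0<\mu\le d/\Delta_1$. Moreover, $\|z\|_c\le\|z\|_K$ for all $z\in\R^d$.
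\end{lemma}

The profile forces the coordinates of $Y$ apart: on average, the $j$th gap is at least about $1/c_j$. To make this precise we group the gaps. Let $\eta=d^{-1/3}$ and $m=\lceil d^{1/3}\rceil$. Split the indices with $\jb\ge\eta d$ into \emph{blocks} of $m$ consecutive indices, discarding fewer than $m$ at one end. The union $\calJ$ of the blocks has size $d-O(\eta d)$. If $w_0,\ldots,w_d$ is nonnegative and concave, then $w_j/j$ is nonincreasing and $w_j/(d-j)$ is nondecreasing. Hence on every block $B$,
\begin{equation}\label{eq:slow}
\max_{j\in B}w_j\le(1+O(\eta))\min_{j\in B}w_j .
\end{equation}

\begin{lemma}\label{lem:block}
Let $Y$ be admissible with profile $c$. For each block $B$, the ratio
$R_B=\sum_{j\in B}g_j(Y)\big/\sum_{j\in B}c_j^{-1}$
satisfies $\E[1/R_B]\le1+O(\eta)$. Consequently, for every nonnegative concave sequence $w_0,\ldots,w_d$,
\begin{equation}\label{eq:gaps}
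\sum_{j\in\calJ}\frac{w_j}{c_j}\le(1+O(\eta))\,\E\sum_{j\in\calJ}w_jg_j(Y).
\end{equation}
\end{lemma}

The proof integrates the score against a vector field that stretches the gaps of one block. The induced noise has almost no slack in these inequalities, because $\E\|Z\|_c\le\E\|Z\|_K=d$. Its sorted coordinates therefore concentrate around the vector $q$ of Lemma~\ref{lem:template}.

\begin{lemma}\label{lem:induced}
If $\Pi Z$ has profile $c_j=\mu I(2\jb/d)$, then $\E\|\Pi Z\|_2^2\le(1+o(1))\dfrac{d^3N(I)}{12\mu^2}$.
\end{lemma}

The same profile also constrains every other admissible noise.

\begin{lemma}\label{lem:competitor}
If $\Pi Z$ has profile $c_j=\mu I(2\jb/d)$, then every admissible $Y$ satisfies
\[
\E\|Y\|_2^2\ge\left(\frac9{125}-o(1)\right)\frac{d^3L(I)^4}{\mu^2}.
\]
\end{lemma}

\begin{proof}
Let $c'$ be the profile of $Y$. Apply~\eqref{eq:gaps} to $\Pi Z$ with weights $c'$. By Lemma~\ref{lem:profile},
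\[
\sum_{j\in\calJ}\frac{c'_j}{c_j}\le(1+O(\eta))\E\|Z\|_{c'}\le(1+O(\eta))\E\|Z\|_K=(1+O(\eta))d .
\]
Next apply~\eqref{eq:gaps} to $Y$ with weights $w_j=\omega(j/d)$. By~\eqref{eq:omega} we have $\sum_j(w_j-w_{j-1})^2\le\frac{125}{9d}$, so~\eqref{eq:abel} gives
\[
\sum_{j\in\calJ}\frac{w_j}{c'_j}\le(1+O(\eta))\E\|Y\|_w\le(1+O(\eta))\left(\frac{125}{9d}\E\|Y\|_2^2\right)^{1/2}.
\]
By Cauchy--Schwarz, the product of the two left sides is at least $(\sum_{j\in\calJ}\sqrt{w_j/c_j})^2$, which does not involve $c'$. Since $t\le I(t)\le1$, the function $\rho/\sqrt I$ is at most $5/2$, and $L(I)\ge1$. By concavity of $\rho$ and $I$, that function changes by a factor $1+O(\eta)$ on any interval of length $2/d$ in $[\eta,1]$. Hence $\sum_{j\in\calJ}\sqrt{w_j/c_j}=(1+O(\eta))\,dL(I)/\sqrt\mu$. Rearranging proves the lemma.
\end{proof}

\subsection{A One-Dimensional Inequality}

\begin{theorem}\label{thm:ineq}
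Every shape satisfies $N(I)\le L(I)^4$, with equality when $I$ is constant.
\end{theorem}

Constant shapes correspond to uniform distributions. The inequality is also nearly tight for the very different shape $I(t)=t$, which corresponds to the Laplace distribution. There $N=6$ while $L^4$ is only about $1\%$ larger, so the proof can afford little loss. It uses concavity in one parametrization and convexity in another to reduce to a two-parameter family, and it finishes with a polynomial inequality.

We record what the theorem says about rank tests, although we will not need this form.

\begin{corollary}\label{cor:rank}
Let $f$ be a symmetric log-concave density. Let $g$ be a density with finite variance that is positive on an interval and zero elsewhere. If $F,G$ are their distribution functions and $\sigma_f^2,\sigma_g^2$ their variances, then
\[
\frac{\sigma_g^2}{\sigma_f^2}\left(\int_0^1\frac{g(G^{-1}(u))}{f(F^{-1}(u))}\,du\right)^2\ge\frac{108}{125}.
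\]
\end{corollary}

The left side is the classical formula for the efficiency, relative to the $t$-test, of the rank test with scores $F^{-1}$. Uniform $f$ gives the inequality of~\cite{HL56}.

\subsection{Centered Error}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
Let $\mu$ and $I$ describe the profile of $\Pi Z$, and set $D=d^3L(I)^4/\mu^2$. Lemma~\ref{lem:induced} and Theorem~\ref{thm:ineq} give $\eps^2\ind^\circ\le(1+o(1))D/12$.

Now take any $\eps$-DP mechanism with centered error $E<\infty$. Apply Lemma~\ref{lem:reduction} with $\theta=\sqrt{\eps/\kappa}=o(1)$, and then Lemma~\ref{lem:competitor}. This gives
\[
\left(\tfrac9{125}-o(1)\right)D\le(1+\theta)^2\left(\eps^2E+\tfrac\theta2d\Delta_1^2\right).
\]
Since $L(I)\ge1$ and $\mu\le d/\Delta_1$, we have $d\Delta_1^2\le D$. Therefore
\[
\eps^2E\ge\left(\tfrac9{125}-o(1)\right)D\ge\left(\tfrac{108}{125}-o(1)\right)\eps^2\ind^\circ.\qedhere
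\]
\end{proof}

\section{Vote}

Proofs omitted from this section and the next two appear in Section~\ref{sec:proofs_problems}.

\subsection{Error of the Vote Ball}

The Vote ball is a cylinder over the permutohedron~\cite{JY24}. Its base and its axis contribute asymptotically equal amounts of error.

\begin{lemma}\label{lem:vote_induced}
For Vote, $\ind^\circ\sim d^5/(12\eps^2)$ and $\ind\sim d^5/(6\eps^2)$.
\end{lemma}

\subsection{Vote Sampler}

We save error in two ways. Releasing the coordinate sum separately, with a vanishing share of the privacy budget, makes the axis negligible. Spacing the noise coordinates like quantiles of the parabolic density then saves a factor $108/125$ on the base. Define
\[
b_j=\frac{\sqrt{\omega(j/d)}}{\sum_{i=1}^{d-1}\sqrt{\omega(i/d)}}=(1+o(1))\frac{\rho(2\jb/d)}{d},\qquad0\le j\le d .
\]
This sequence is concave and symmetric, vanishes at both ends, and sums to $1$. It can be computed in time $O(d)$ from $\zeta(t)=2\sin(\frac13\arcsin(1-t))$.

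\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $d$, $\eps$, and bounds $\beta\ge\sup_{x\in\calX}\|x\|_b$ and $\sigma\ge\sup_{x\in\calX}|\ip{x}{\one}|$
\STATE Set $\eps_2=\eps/\sqrt d$ and $\eps_1=\eps-\eps_2$
\STATE Draw independent exponential variables $G_1,\ldots,G_{d-1}$ with means $\beta/(\eps_1b_j)$
\STATE Compute $\sum_jG_jv_j$ by partial sums, and permute its coordinates uniformly to get $Y$
\STATE Draw a Laplace variable $s$ with scale $\sigma/\eps_2$
\STATE Return $Y+(s/d)\one$
\end{algorithmic}
\caption{Parabolic Noise Sampler}\label{alg:noise}
\end{algorithm}

\begin{lemma}\label{lem:sampler}
Algorithm~\ref{alg:noise} takes time $O(d)$. Adding its output to $T$ is $\eps$-DP and has total error at most
$\left[\left(\frac9{125}+o(1)\right)\beta^2d^5+2\sigma^2\right]/\eps^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, part 1]
Every gap of a Vote record equals $1$, so we may take $\beta=1$ and $\sigma=d^2/2$. Lemma~\ref{lem:sampler} gives $\opt^\circ\le\opt\le(\frac9{125}+o(1))d^5/\eps^2$. Also $\Delta_1\sim d^2/4$ and $\Delta_2^2\sim d^3/12$, so $\kappa\sim3d/4$. Part 1 of Theorem~\ref{thm:lower} and Lemma~\ref{lem:vote_induced} now give the matching lower bound.
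\end{proof}

\section{Sum}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
For a sign-invariant domain, the covariance of $Z$ is a multiple of the identity. Hence $\ind^\circ=(1-1/d)\ind$. Since $\opt\ge\opt^\circ$, the claim follows from part 1.
\end{proof}

Both Sum and Count have $\Delta_2\le\sqrt k$. Both contain the indicator of a set of size $\min(k,\lfloor d/2\rfloor)$, so $\Delta_1\ge k/3$ and $\kappa\ge k/9$. Our bounds therefore apply to them whenever $\eps=o(k)$.

The constant in part 2 is attained by a signed analogue of Vote. Write $|x|_{(j)}$ for the $j$th largest absolute value of a coordinate of $x$.

\begin{lemma}\label{lem:signed}
The domain $\calX=\{x\in[-1,1]^d: |x|_{(j)}\le1-j/d+d^{-1/3}\text{ for all }j\}$ has $\kappa=\Theta(d)$, $\ind\sim d^3/(3\eps^2)$, and $\opt\le(\frac{36}{125}+o(1))d^3/\eps^2$.
\end{lemma}

Together with the lower bound, this proves part 2 of Theorem~\ref{thm:sharp}.

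\section{Count}

On a down-closed domain the coordinates of $Z$ may be positively correlated, so the total error can be larger than the centered error by a constant factor. An argument about planar convex sets shows that the correlation is at most $1/2$.

\begin{lemma}\label{lem:correlation}
Every down-closed domain has $\ind^\circ\ge\frac{d-1}{2d}\ind$. Equality holds for Count with $k=d$.
\end{lemma}

\begin{proof}[Proof of part 3 of Theorems~\ref{thm:lower} and~\ref{thm:sharp}]
The lower bound follows from $\opt\ge\opt^\circ$, part 1 of Theorem~\ref{thm:lower}, and Lemma~\ref{lem:correlation}.

For Count with $k=d$, run the induced mechanism with budget $\eps-\eps/\sqrt d$ and keep only its projection onto $H$. Release $\ip{T(X)}{\one}$ with Laplace noise using the remaining budget. The total error is $(1+o(1))\ind^\circ+2d^2/\eps^2$. Lemmas~\ref{lem:profile} and~\ref{lem:competitor}, with $Y=\Pi Z$, give $\eps^2\ind^\circ=\Omega(d\Delta_1^2)=\Omega(d^3)$. Hence $\opt\le(1+o(1))\ind^\circ=(\frac12+o(1))\ind$.
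\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AGKM22} D. Alabi, B. Ghazi, R. Kumar, and P. Manurangsi. Private rank aggregation in central and local models. \emph{AAAI}, 2022.
\bibitem{AS21} J. Awan and A. Slavkovi\'c. Structure and sensitivity in differential privacy: Comparing $K$-norm mechanisms. \emph{J. Amer. Statist. Assoc.}, 2021.
\bibitem{BDKT12} A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar. Unconditional differentially private mechanisms for linear queries. \emph{STOC}, 2012.
\bibitem{BBSSC15} M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. Cand\`es. SLOPE: Adaptive variable selection via convex optimization. \emph{Ann. Appl. Stat.}, 2015.
\bibitem{B74} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.}, 1974.
\bibitem{CWZ23} T. T. Cai, Y. Wang, and L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152.
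\bibitem{CS58} H. Chernoff and I. R. Savage. Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.}, 1958.
\bibitem{DMNS06} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{FG06} M. Fradelizi and O. Gu\'edon. A generalized localization theorem and geometric inequalities for convex bodies. \emph{Adv. Math.}, 2006.
\bibitem{GW68} J. L. Gastwirth and S. S. Wolff. An elementary method for obtaining lower bounds on the asymptotic power of rank tests. \emph{Ann. Math. Statist.}, 1968.
\bibitem{HT10} M. Hardt and K. Talwar. On the geometry of differential privacy. \emph{STOC}, 2010.
\bibitem{HL56} J. L. Hodges and E. L. Lehmann. The efficiency of some nonparametric competitors of the $t$-test. \emph{Ann. Math. Statist.}, 27(2):324--335, 1956.
\bibitem{JY24} M. Joseph and A. Yu. Some constructions of private, efficient, and optimal $K$-norm and elliptic Gaussian noise. \emph{COLT}, 2024. arXiv:2309.15790.
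\bibitem{KL25} B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.}, 2025.
\bibitem{KSW25} A. Kulesza, A. T. Suresh, and Y. Wang. General staircase mechanisms for optimal differential privacy. \emph{AISTATS}, 2025.
\bibitem{L24} C. J. Lebeda. Better Gaussian mechanism using correlated noise. arXiv:2408.06853.
\bibitem{MNT18} M. Madiman, P. Nayar, and T. Tkocz. Sharp moment-entropy inequalities and capacity bounds for symmetric log-concave distributions. arXiv:1811.00345.
\bibitem{NTZ13} A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. \emph{STOC}, 2013.
\bibitem{R53} A. R\'enyi. On the theory of order statistics. \emph{Acta Math. Acad. Sci. Hungar.}, 1953.
\bibitem{WBP26} Y. Wei, A. Bienstock, and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681.
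\end{thebibliography}

\section{Proofs For Preliminaries}\label{sec:proofs_prelims}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Let $\calM$ be the mechanism, and let $x_1,x_2,\ldots$ be a dense sequence in $\calX$, with repetitions allowed. Let $X_n$ contain $N_i$ copies of $x_i$ for $i\le n$, where the $N_i$ are independent and uniform on $\{1,\ldots,n\}$. Let $\nu_n$ be the law of $\Pi(\calM(X_n)-T(X_n))$. Its second moment is at most $E$.

Fix $i\le n$, and let $X_n^\pm$ be $X_n$ with one copy of $x_i$ added or removed. The laws of $X_n^\pm$ and $X_n$ are within total variation distance $1/n$. For bounded continuous $\psi\ge0$, privacy gives
\[
\int\psi(z\pm\Pi x_i)\,d\nu_n\le\E\,\psi\big(\Pi(\calM(X_n^\pm)-T(X_n))\big)+\frac{\|\psi\|_\infty}n\le e^\eps\int\psi\,d\nu_n+\frac{\|\psi\|_\infty}n .
\]
The $\nu_n$ are tight, so a subsequence converges weakly to a law $\nu$ with second moment at most $E$. By continuity in $x$, we have $\int\psi(z\pm\Pi x)\,d\nu\le e^\eps\int\psi\,d\nu$ for all $x\in\calX$. Averaging $\nu$ with its reflection preserves both properties, so we may take $\nu$ to be even.

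Convolve $\nu$ with a spherical Gaussian on $H$ of variance $\tau^2=\Delta_2^2/(2\theta\eps)$ in each direction. The resulting density $\varphi$ is smooth, positive, and even, and $\varphi(z\pm\Pi x)\le e^\eps\varphi(z)$. The function $\log\varphi(z)+\|z\|_2^2/(2\tau^2)$ is the logarithm of a Laplace transform, so it is convex. Therefore
\[
\eps\ge\log\varphi(z\pm\Pi x)-\log\varphi(z)\ge\pm\ip{\nabla\log\varphi(z)}{\Pi x}-\frac{\Delta_2^2}{2\tau^2}.
\]
This says $|\ip{\nabla\log\varphi}{\Pi x}|\le(1+\theta)\eps$. Let $Y$ be $(1+\theta)\eps$ times a sample from $\varphi$. Then $Y$ is admissible, and $\E\|Y\|_2^2\le(1+\theta)^2\eps^2(E+d\tau^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:template}]
The vector $q$ is decreasing, sums to zero, and has the symmetric gaps $1/c_j$. Hence $q_{d+1-i}=-q_i$, and $0\le q_i\le\sum_{j=i}^{\lfloor d/2\rfloor}1/c_j$ for $i\le d/2$. The bound on $\|q\|_\infty$ follows from $I(t)\ge tI(1)$.

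Let $J(t)=\int_t^1ds/I(s)$. Since $1/I$ is nonincreasing, $q_i\le\frac d{2\mu}J(2(i-1)/d)$ for $2\le i\le d/2$. Since $J$ is nonincreasing too,
\[
\|q\|_2^2\le2q_1^2+2\left(\frac d{2\mu}\right)^2\frac d2\int_0^1J^2=2q_1^2+\frac{d^3N(I)}{12\mu^2}.
\]
Finally $N(I)\ge I(1)^{-2}$, so the first term is $O(\log^2d/d)$ times the second.
\end{proof}

\section{Proofs For Lower Bound}\label{sec:proofs_lower}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
The sequence $S_j(z)$ is concave in $j$. It vanishes at $j=0$ and $j=d$ because $\xi\in H$, so it is nonnegative. As $\xi$ is odd, $S_j(-z)=S_{d-j}(z)$. Thus $c$ is concave and symmetric with $c_0=c_d=0$. It is nonzero because $\varphi$ is not constant. Take $\mu=\max_jc_j$, and let $\mu I(t)$ be the piecewise linear interpolation of $c$ at $td/2$. Then $I$ is a shape with $I(1)=1$. In particular,
\begin{equation}\label{eq:tent}
c_j\ge2\mu\jb/d .
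\end{equation}

Summation by parts and the rearrangement inequality give $\|z\|_c=\E\max_\pi\ip{\xi(Y)}{\pi z}$. The domain is permutation-invariant, so this seminorm is at most $1$ on $\pm\calX$, and hence on $K$. Finally, for $x\in\calX$,~\eqref{eq:tent} and~\eqref{eq:basis} give
\[
1\ge\|x\|_c\ge\frac\mu d\sum_j2\jb\,g_j(x)\ge\frac\mu d\|\Pi x\|_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Write $B=\{i,\ldots,i+m-1\}$ and $G(z)=\sum_{j\in B}g_j(z)$. Let $u_j(z)$ be the indicator vector of the $j$ largest coordinates of $z$. For $\tau>0$, define a vector field on $H$ by
\[
F(z)=\frac1{G(z)+\tau}\sum_{j\in B}g_j(z)\,\Pi u_j(z).
\]
The vector $\sum_{j\in B}g_j(z)u_j(z)$ is obtained by clipping each coordinate of $z$ to $[z_{(i+m)},z_{(i)}]$ and subtracting $z_{(i+m)}$. It is Lipschitz in $z$ and has entries in $[0,G(z)]$. So $F$ is bounded and Lipschitz.

On an open region where the coordinates have a fixed order, the gaps are linear coordinates for $H$, with basis vectors $\Pi u_j$. There
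\[
\operatorname{div}F=\sum_{j\in B}\frac\partial{\partial g_j}\frac{g_j}{G+\tau}=\frac m{G+\tau}-\frac G{(G+\tau)^2}\ge\frac{m-1}{G+\tau}.
\]
Also $\ip{F}{\xi}\le\max_{j\in B}S_j$, because $\ip{\Pi u_j}{\xi}\le S_j$ and $S_j\ge0$. The field $\varphi F$ is locally Lipschitz, and it and its derivative are integrable. Its divergence therefore integrates to zero, which means $\E\operatorname{div}F(Y)=\E\ip{F(Y)}{\xi(Y)}$. Let $\tau\downarrow0$, and apply~\eqref{eq:slow} to each sequence $S_j(z)$. We obtain
\[
(m-1)\,\E\frac1{G(Y)}\le\E\max_{j\in B}S_j(Y)\le(1+O(\eta))\min_{j\in B}c_j .
\]
Since $\sum_{j\in B}c_j^{-1}\le m/\min_{j\in B}c_j$ and $1/m\le\eta$, this gives $\E[1/R_B]\le1+O(\eta)$.

By Jensen's inequality, $\E R_B\ge1-O(\eta)$. That is, $\sum_{j\in B}c_j^{-1}\le(1+O(\eta))\E G(Y)$. Multiplying by $\max_{j\in B}w_j$, using~\eqref{eq:slow}, and summing over blocks yields~\eqref{eq:gaps}.
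\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:induced}]
Let $Y=\Pi Z$, $g_j=g_j(Y)$, and $q=\sum_jv_j/c_j$. Lemma~\ref{lem:profile} gives $\E\sum_jc_jg_j\le\E\|Z\|_K=d$. Taking $w=c$ in~\eqref{eq:gaps} gives $\E\sum_{j\in\calJ}c_jg_j\ge(1-O(\eta))d$. Hence
\begin{equation}\label{eq:outside}
\E\sum_{j\notin\calJ}c_jg_j=O(\eta d).
\end{equation}
By~\eqref{eq:slow}, $mR_B\le(1+O(\eta))\sum_{j\in B}c_jg_j$, so $m\sum_B\E R_B\le(1+O(\eta))d$. Combining this with Lemma~\ref{lem:block} and $|\calJ|=d-O(\eta d)$ gives
\[
m\sum_B\E\frac{(R_B-1)^2}{R_B}=m\sum_B\E\left[R_B+\frac1{R_B}-2\right]=O(\eta d).
\]
Cauchy--Schwarz then yields
\begin{equation}\label{eq:concentrate}
m\sum_B\E|R_B-1|=O(\sqrt\eta\,d).
\end{equation}

We next compare $Y^\downarrow$ with $q$ in $\ell_1$. Put $\lambda=\mu/d$. By~\eqref{eq:basis} and~\eqref{eq:tent}, $\lambda\|v_j\|_1\le c_j$. Choose an index $j_B$ in each block. For $j\in B$ we have $\lambda\|v_j-v_{j_B}\|_1\le2\lambda m=O(\eta)c_j$. In the expansion $Y^\downarrow-q=\sum_j(g_j-c_j^{-1})v_j$, replace $v_j$ by $v_{j_B}$ within each block. The triangle inequality gives
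\[
\lambda\|Y^\downarrow-q\|_1\le O(m)\sum_B|R_B-1|+O(\eta)\sum_{j\in\calJ}(c_jg_j+1)+\sum_{j\notin\calJ}(c_jg_j+1).
\]
For a random vector $V$, write $[V]_p=(\frac1d\E\|\lambda V\|_p^p)^{1/p}$. By~\eqref{eq:outside} and~\eqref{eq:concentrate}, $[Y^\downarrow-q]_1=O(\sqrt\eta)$.

It remains to pass from $\ell_1$ to $\ell_2$. The coordinates of $Y$ are identically distributed, symmetric, and log-concave. For such variables the $L^4$ norm is at most an absolute constant times the $L^2$ norm~\cite{B74}, so $[Y]_4=O([Y]_2)$. Lemma~\ref{lem:template} gives $[q]_4=O(\log d)$. By H\"older's inequality,
\[
[Y^\downarrow-q]_2\le[Y^\downarrow-q]_1^{1/3}[Y^\downarrow-q]_4^{2/3}=O(\eta^{1/6})([Y]_2+\log d)^{2/3}\le o(1)(1+[Y]_2).
\]
Hence $[Y]_2\le(1+o(1))[q]_2+o(1)$. Lemma~\ref{lem:template} gives $[q]_2^2\le(1+o(1))N(I)/12$. Since $N(I)\ge1$, we conclude that $[Y]_2^2\le(1+o(1))N(I)/12$, as claimed.
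\end{proof}

\section{Proofs For the One-Dimensional Inequality}\label{sec:proofs_ineq}

Both $N(I)$ and $L(I)^4$ are homogeneous of degree $-2$ in $I$, and both equal $1$ at $I\equiv1$. This proves the equality statement of Theorem~\ref{thm:ineq}. The inequality takes three claims and a final calculation. The first claim follows the method of~\cite{FG06,MNT18}.

\begin{claim}\label{claim:localize}
It suffices to prove Theorem~\ref{thm:ineq} for $I(t)=\min(1,\beta+\gamma t)$, where $\beta,\gamma>0$ and $\beta+\gamma a=1$ for some $a\in(0,1]$.
\end{claim}

\begin{proof}
Replacing $I$ by $I+\tau$ and letting $\tau\downarrow0$, we may assume $I(0)>0$. Let $J(t)=\int_t^1ds/I(s)$. For uniform $U\in[0,1]$, the variable $J(U)$ has tail function $S=J^{-1}$ and density $f=I\circ S$ on $[0,J(0)]$. Since $(\log f)'=-I'\circ S$, this density is nonincreasing and log-concave. Changing variables,
\[
N=3\int x^2f(x)\,dx,\qquad L=\int\sqrt{\rho^2(S(x))\,f(x)}\,dx .
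\]
Here $S$ is linear in $f$, the function $\rho^2$ is concave, and the geometric mean is concave and nondecreasing. So $L$ is concave in $f$.

Let $\calF$ be the set of nonincreasing log-concave densities on $[0,J(0)]$ with the given value of $N$. Their hazard rates are nondecreasing, so $S(x)\le e^{-f(0)x}$ and $f(0)^2\le6/N$. By Helly's selection theorem and dominated convergence, $\calF$ is compact in $L^2$ and $L$ is continuous on it. Among the minimizers of $L$ on $\calF$, choose $f$ to maximize $\int f^2$. By concavity of $L$ and strict convexity of $\int f^2$, this $f$ is not the midpoint of two distinct members of $\calF$. It suffices to prove the inequality for $f$.

Let $[0,\ell]$ be the support of $f$. On $[0,\ell)$ write $V=-\log f=V(0)+\int(x-s)_+\,d\nu(s)$ with $\nu\ge0$. Suppose the support of $\nu$ has at least two points. Then $\nu$ has nonzero restrictions $\nu_1,\nu_2$ to two disjoint compact subintervals of $[0,\ell)$. Put $V_i(x)=\int(x-s)_+\,d\nu_i(s)$. The functions $1,V_1,V_2$ are bounded and linearly independent, so some nonzero combination $h$ has $\int hf=\int x^2hf=0$. For some constant $C$ we have $|h'|\le CV'$ and, as measures, $|h''|\le C\nu$. For small $|\tau|$, the function $V-\log(1+\tau h)$ therefore has first and second derivatives
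\[
V'-\frac{\tau h'}{1+\tau h}\ge0\qquad\text{and}\qquad\nu-\frac{\tau h''}{1+\tau h}+\left(\frac{\tau h'}{1+\tau h}\right)^2\ge0
\]
on $(0,\ell)$. Thus $f\cdot(1\pm\tau h)\in\calF$, a contradiction.

It follows that $f(x)=f(0)e^{-\gamma(x-x_0)_+}$ on $[0,\ell)$, for some $\gamma\ge0$ and $x_0\in[0,\ell)$. The corresponding shape is $\min(f(0),f(\ell-)+\gamma t)$. It is either constant or a multiple of a shape in the claim.
\end{proof}

We now regard the two functionals as functions of $p=I^{-1/2}$, and extend them to all bounded $p\ge0$:
\[
L[p]=\int_0^1\rho\,p,\qquad N[p]=3\int_0^1\left(\int_t^1p^2\right)^2dt .
\]
Then $L$ is linear, and $N^{1/4}$ is convex by Minkowski's inequality. For $a\in(0,1]$ and $y\in[0,1)$, define
\[
p_{a,y}(t)=\sqrt{\frac a{\max(t,a(1-y))}}\quad\text{for }t\le a,\qquad p_{a,y}(t)=1\quad\text{for }t\ge a .
\]

\begin{claim}\label{claim:mixture}
It suffices to prove $N[p_{a,y}]\le L[p_{a,y}]^4$ for all $a$ and $y$.
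\end{claim}

\begin{proof}
Take $I$ as in Claim~\ref{claim:localize}. The function $h(s)=s/\sqrt{\beta+\gamma s^2}$ is concave and increasing on $[0,\sqrt a]$, with $h(0)=0$ and $h(\sqrt a)=\sqrt a$. It is therefore an average of the functions $\sqrt a\min(s/r,1)$ with respect to a probability measure on $r\in(0,\sqrt a]$. We have $p(t)=h(\sqrt t)/\sqrt t$ for $t\le a$, and $p(t)=1$ for $t\ge a$. So $p$ is the same average of the functions $p_{a,y}$ with $a(1-y)=r^2$. The inequality $N^{1/4}\le L$ is preserved by averaging.
\end{proof}

\begin{claim}\label{claim:cdf}
The function $P(t)=\int_0^t\rho$ satisfies $P(t)\ge t^{3/2}\left(1+\frac{1-t}4+\frac{(1-t)^3}{40}\right)$.
\end{claim}

\begin{proof}
By~\eqref{eq:rho}, $P(t)=\frac{15}8\int_\zeta^1(1-s^2)^2ds=(1-\zeta)^3(1+\frac98\zeta+\frac38\zeta^2)$. Also
\[
t^{3/2}=(1-\zeta)^3\left(1+\tfrac\zeta2\right)^{3/2}\le(1-\zeta)^3\left(1+\tfrac34\zeta+\tfrac3{32}\zeta^2\right).
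\]
Since $1-t=\frac32\zeta-\frac12\zeta^3\le\frac32\zeta$, the factor in parentheses in the claim is at most $1+\frac38\zeta-\frac{13}{320}\zeta^3$. Finally,
\[
\left(1+\tfrac34\zeta+\tfrac3{32}\zeta^2\right)\left(1+\tfrac38\zeta-\tfrac{13}{320}\zeta^3\right)\le1+\tfrac98\zeta+\tfrac38\zeta^2+\left(\tfrac9{256}-\tfrac{13}{320}\right)\zeta^3,
\]
and $\frac9{256}<\frac{13}{320}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
We bound both sides of the inequality in Claim~\ref{claim:mixture} by polynomials in $y$.

\medskip\noindent\emph{Upper bound on $N$.}
Let $J_1(t)=\int_t^1p_{1,y}^2$. Direct integration gives
\[
\int_0^1J_1=\frac{1+y}2,\qquad3\int_0^1J_1^2=1+5y+3(1-y)\log(1-y).
\]
The integral $\int_t^1p_{a,y}^2$ equals $1-t$ for $t\ge a$, and $1-a+aJ_1(t/a)$ for $t\le a$. Hence
\begin{align*}
N[p_{a,y}]&=1+3a^2y+a^3\big(2y+3(1-y)\log(1-y)\big)\\
&=1+(3a^2-a^3)y+3a^3\sum_{n\ge2}\frac{y^n}{n(n-1)}.
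\end{align*}
The terms with $n\ge4$ total at most $a^3y^4$, and $y^3\le(y^2+y^4)/2$. Therefore
\[
N[p_{a,y}]\le M(y):=1+(3a^2-a^3)y+\tfrac74a^3y^2+\tfrac54a^3y^4 .
\]

\medskip\noindent\emph{Lower bound on $L$.}
Put $\delta=1-a$. Integration by parts and Claim~\ref{claim:cdf} give
\[
L[p_{a,y}]=1+\frac{\sqrt a}2\int_{a(1-y)}^a\frac{P(t)}{t^{3/2}}\,dt\ge1+\frac{\sqrt a}2\int_\delta^{\delta+ay}\left(1+\frac s4+\frac{s^3}{40}\right)ds .
\]
Since $(\delta+ay)^4-\delta^4\ge(1-\delta^4)y^4$, we get $L[p_{a,y}]^4\ge Q(y):=(1+Ay+By^2+Cy^4)^4$, where
\[
A=\frac{a^{3/2}(5-a)}8,\qquad B=\frac{a^{5/2}}{16},\qquad C=\frac{\sqrt a\,(1-\delta^4)}{320}.
\]

\medskip\noindent\emph{Comparison.}
We show that $Q\ge M$ on $[0,1]$. Write $Q(y)=\sum_n\alpha_ny^n$, so that
\[
\alpha_0=1,\qquad\alpha_1=4A,\qquad\alpha_2=6A^2+4B,\qquad\alpha_3=4A^3+12AB .
\]
All $\alpha_n$ are nonnegative and nondecreasing in $a$, because $A$, $B$, and $C$ are. From $A\ge a^{3/2}/2$ and $B\ge a^3/16$ we get $\alpha_2\ge\frac74a^3$ and
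\[
\alpha_1-(3a^2-a^3)\ge a^{3/2}(1-\sqrt a)^2(2+\sqrt a)\ge0 .
\]
So every coefficient of $Q-M$ is nonnegative, except possibly that of $y^4$.

\medskip\noindent\underline{Case 1}: $a\le2/3$. Drop the terms of $Q$ of degree at least $4$, and use $y^n\ge y^4$ for $n\le3$. It is then enough to show $\alpha_1+\alpha_2+\alpha_3\ge3a^2+2a^3$. In this range $A\ge\frac{13}{24}a^{3/2}$, $A+B\ge\frac7{12}a^{3/2}$, and $A+2B=\frac58a^{3/2}$. Hence
\[
\alpha_1+\alpha_2+\alpha_3=4(A+B)+6A(A+2B)+4A^3\ge\tfrac73a^{3/2}+2a^3+\tfrac12a^{9/2}.
\]
The function $\frac73a^{-1/2}+\frac12a^{5/2}$ decreases on $(0,\frac23]$ and exceeds $3.03$ at $\frac23$. This settles the case.

\medskip\noindent\underline{Case 2}: $a\ge2/3$. The function $y^{-4}(Q-M)$ is convex on $(0,1]$. Its derivative at $y=1$ is at most $\sum_{n\ge5}(n-4)\alpha_n-\alpha_3$. The sum is largest at $a=1$, where $(A,B,C)=(\frac12,\frac1{16},\frac1{320})$ and it equals
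\[
Q'(1)-4Q(1)+4+3\alpha_1+2\alpha_2+\alpha_3=\tfrac{51}{20}\left(\tfrac{501}{320}\right)^3-4\left(\tfrac{501}{320}\right)^4+\tfrac{115}8<0.13 .
\]
The coefficient $\alpha_3$ is smallest at $a=\frac23$, where it exceeds $0.18$. So $y^{-4}(Q-M)$ is nonincreasing, and it remains to prove $Q(1)\ge M(1)$.

Expanding the definitions,
\[
\frac{M(1)}{a^2}=6+\frac{(1+2a)\delta^2}{a^2},\qquad
\frac{1+A+B+C}{\sqrt a}=\frac{501}{320}+\left(\frac1{\sqrt a}-1-\frac\delta2\right)-\frac{\delta^2}{16}-\frac{\delta^4}{320}.
\]
The term in large parentheses equals $\frac{\delta^2(2+\sqrt a)}{2\sqrt a(1+\sqrt a)^2}\ge\frac{3\delta^2}{8\sqrt a}$. The second expression is therefore at least $\frac{501}{320}+0.3\,\delta^2/\sqrt a$. Since $(\frac{501}{320})^4>6$ and $1.2\,(\frac{501}{320})^3>4.6$, raising to the fourth power gives
\[
\frac{Q(1)}{a^2}\ge6+\frac{4.6\,\delta^2}{\sqrt a}.
\]
Finally, $(1+2a)a^{-3/2}$ is decreasing and is less than $4.3$ at $a=\frac23$. Hence $Q(1)\ge M(1)$.
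\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Let $I_f=f\circ F^{-1}$ and $I_g=g\circ G^{-1}$. The derivative of $I_f$ is $(\log f)'\circ F^{-1}$, so $I_f$ is concave. It is also symmetric about $1/2$. Thus $I(t)=I_f(t/2)$ is a shape, and $N(I)=12\sigma_f^2$. Translate $g$ to have mean zero. Integration by parts and~\eqref{eq:omega} give $\int\omega/I_g=-\int\omega'G^{-1}\le\sqrt{125/9}\,\sigma_g$. By Cauchy--Schwarz,
\[
\left(\int\frac{I_g}{I_f}\right)^2\cdot\frac{125}9\sigma_g^2\ge\left(\int\sqrt{\frac\omega{I_f}}\right)^4=L(I)^4\ge12\sigma_f^2 .\qedhere
\]
\end{proof}

\section{Proofs For Vote, Sum, and Count}\label{sec:proofs_problems}

\subsection{Proofs For Vote}

\begin{proof}[Proof of Lemma~\ref{lem:vote_induced}]
Let $P_0\subset H$ be the centered permutohedron. By~\cite{JY24}, $K=P_0+[-\frac{d-1}2,\frac{d-1}2]\one$, and $P_0$ has $(d-1)$-dimensional volume $d^{d-3/2}$. The thinner cylinder $P_0+[-\frac12,\frac12]\one$ lies in the cube $[-\frac d2,\frac d2]^d$ and fills a $1/d$ fraction of it.

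By Hoeffding's inequality, $\big|\|z\|_2^2-d^3/12\big|\le d^{8/3}$ on all but an $\exp(-\Omega(d^{1/3}))$ fraction of this cube. Also $\|z\|_2^2\le d^3/4$ throughout the cube. So the mean of $\|z\|_2^2$ on the thin cylinder is $(1+o(1))d^3/12$. Its axis contributes only $d/12$, so the same estimate holds on $P_0$. The axis of $K$ contributes a further $d(d-1)^2/12$. Multiplying by $(d+1)(d+2)/\eps^2$ gives both claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
The running time is immediate. Consider the density on $\R^d$ proportional to
\[
\exp\left(-\eps_1\|z\|_b/\beta-\eps_2|\ip{z}{\one}|/\sigma\right).
\]
The exponent is minus a norm that is at most $\eps$ on $\calX$. Adding this noise is therefore $\eps$-DP by Lemma~\ref{lem:knorm}. All $d!$ coordinate orders are equally likely under it. Given the order, $g_1,\ldots,g_{d-1},\ip{z}{\one}$ are linear coordinates that range over $\R_{\ge0}^{d-1}\times\R$, and the density factors in these coordinates. This is exactly the law sampled by Algorithm~\ref{alg:noise}.

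The Laplace term contributes $2\sigma^2/(d\eps_2^2)=2\sigma^2/\eps^2$ to the error. By independence of the gaps,
\[
\E\|Y\|_2^2=\frac{\beta^2}{\eps_1^2}\left(\Big\|\sum_j\frac{v_j}{b_j}\Big\|_2^2+\sum_j\frac{\|v_j\|_2^2}{b_j^2}\right).
\]
Apply Lemma~\ref{lem:template} with $I=\rho$ and $\mu\sim1/d$. The first term in parentheses is at most $(1+o(1))d^5N(\rho)/12=(\frac9{125}+o(1))d^5$. Since $b_j=\Omega(\jb/d^2)$, the second is $O(d^4\log d)$. Finally, $\eps_1\sim\eps$.
\end{proof}

\subsection{Proofs For Sum}

\begin{proof}[Proof of Lemma~\ref{lem:signed}]
The domain contains the vector with entries $(d+1-2j)/d$, so $\Delta_1=\Omega(d)$. Also $\Delta_2\le\sqrt d$, and $\kappa\le d$ always holds. Hence $\kappa=\Theta(d)$.

The empirical distribution function of $d$ uniform variables is uniformly within $O(d^{-1/2})$ of its mean in probability. So a uniform point of $[-1,1]^d$ lies in $\calX$ with probability $1-o(1)$. Since $\calX\subset K\subset[-1,1]^d$, the mean of $\|z\|_2^2$ on $K$ is $(1+o(1))d/3$. Therefore $\ind\sim d^3/(3\eps^2)$.

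For the upper bound, let $h=\lfloor d/2\rfloor$ and $a_j=b_j-b_{j-1}$. Then $a_1\ge\cdots\ge a_h\ge0$ and $a_{d+1-j}=-a_j$. For $x\in\calX$,~\eqref{eq:abel} and rearrangement give
\[
\|x\|_b\le\sum_{j\le h}a_j\left(|x|_{(2j-1)}+|x|_{(2j)}\right)\le\frac4d\sum_{j\le h}a_j\left(\frac d2-j\right)+O(d^{-1/3})\,b_h .
\]
By summation by parts, the last sum equals $\sum_{j<h}b_j+(\frac d2-h)b_h\le\frac12$. Since $b_h=O(1/d)$, we may apply Lemma~\ref{lem:sampler} with $\beta=(2+o(1))/d$ and $\sigma=d$.
\end{proof}

\subsection{Proofs For Count}

\begin{proof}[Proof of Lemma~\ref{lem:correlation}]
By permutation invariance, $\E\|Z\|_2^2=d\,\E Z_1^2$ and $\E\|\Pi Z\|_2^2=(d-1)(\E Z_1^2-\E Z_1Z_2)$. It therefore suffices to show $\E h(Z_1,Z_2)\ge0$ for $h(x,y)=x^2+y^2-4xy$.

Multiplying one coordinate by a factor in $[0,1]$ maps $K$ into itself. It therefore cannot decrease the density of $Z$, and the same holds for the density of $(Z_1,Z_2)$. The latter density is also log-concave, even, and symmetric in its two arguments. So it is a mixture of uniform densities on planar convex bodies that are preserved by negation and by swapping the coordinates, and are closed under shrinking a coordinate. We show that $\int_Ah\ge0$ for each such body $A$.

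Rescale $A$ so that its largest first coordinate is $1$. Then $A\subset[-1,1]^2$, and $A$ contains $\pm e_1$ and $\pm e_2$. In each quadrant with $xy\le0$, the function $h$ is nonnegative and $A$ contains the unit right triangle. That triangle contributes $\frac1{12}+\frac1{12}+\frac4{24}=\frac13$.

Now consider the positive quadrant, where $\int_{[0,1]^2}h=-\frac13$. For fixed $x\in[0,1]$, the set $\{y\in[0,x]:(x,y)\notin A\}$ is empty or is an interval ending at $x$. On $[0,x]$, the function $h(x,\cdot)$ is decreasing and has integral $-\frac23x^3$. Its integral over any such interval is therefore nonpositive. By symmetry in $x$ and $y$, we get $\int_{[0,1]^2\setminus A}h\le0$. So each quadrant with $xy\ge0$ contributes at least $-\frac13$, and $\int_Ah\ge0$.

For Count with $k=d$, we have $K=\bigcup_{t\in[0,1]}[t-1,t]^d$. Thus $\|z\|_K$ is the difference between the largest and smallest of $0,z_1,\ldots,z_d$. The map $z\mapsto(z_1-z_2,-z_2,z_3-z_2,\ldots,z_d-z_2)$ preserves both this norm and volume. Hence $Z_1-Z_2$ has the same law as $Z_1$. This gives $\E Z_1Z_2=\frac12\E Z_1^2$, which is the case of equality.
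\end{proof}

\end{document}
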